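# Every LTL Fairness Is FG of a Single Co-Safety Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness is a property of infinite words that does not depend on finite prefixes. The known normal forms for fair LTL formulas are Boolean combinations of GF- and FG-formulas. We show that the Boolean combination is unnecessary: every fair LTL formula is equivalent to $\mathsf{FG}\psi$ for a single co-safety formula $\psi$. No atomic propositions are added, and $\psi$, represented with shared subformulas, can be computed in time polynomial in the length of the input. The result extends to $\omega$-regular languages: the prefix-independent ones are exactly those of the form "almost every position starts a factor in $R$" with $R$ regular. We also show that fairness and regularity cannot be dropped, and that an exponential blow-up is unavoidable if the input may share subformulas too.

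## I. Introduction

Liveness properties of reactive systems are usually verified under fairness assumptions. Following Sistla [13], a formula of *Linear Temporal Logic* (LTL) is a *fairness* if adding or removing a finite prefix never changes its truth value. Li, Song, Feng and Zhang [10] bring every fairness into a *fair normal form*

$$\bigvee_{i=1}^m\Big(\varphi_{i0}\wedge \mathsf{FG}\varphi_{i1}\wedge\bigwedge_{j=2}^{n_i}\mathsf{GF}\varphi_{ij}\Big).\tag{1}$$

Here $\varphi_{i0}$ uses only the modalities $\mathsf F$ and $\mathsf G$, and the other $\varphi_{ij}$ belong to the co-safety fragment $\mathsf{LTL(U,X)}$. Their transformation can produce exponentially many disjuncts. Within a disjunct, $\mathsf{FG}\varphi_{i1}$ is the part for which their model checker falls back on a general Büchi automaton.

How many disjuncts does a fairness really need? It is tempting to think that $\mathsf{FG}a\vee\mathsf{FG}b$ needs two, since no finite prefix tells which alternative holds. However, take the formula $\mathsf{FG}(a\vee\mathsf X(b\,\mathsf U\,c))$, which is used in [10] to show that $\mathsf F$ and $\mathsf G$ do not express every fairness. Substituting $\neg a\wedge b$ for $c$ gives

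$$\mathsf{FG}a\vee\mathsf{FG}b\;\equiv\;\mathsf{FG}\big(a\vee\mathsf X(b\,\mathsf U\,(\neg a\wedge b))\big).\tag{2}$$

Both sides hold if $a$ fails only finitely often. Otherwise the failures of $a$ cut the word into finite blocks, and the right side says that $b$ holds throughout almost every block.

In this paper we show that one disjunct always suffices, and that only its conjunct $\mathsf{FG}\varphi_{i1}$ is needed. We proceed in three steps.

- We give a syntactic translation of every fair LTL formula into $\mathsf{FG}\psi$ with $\psi\in\mathsf{LTL(U,X)}$.
- We make the translation polynomial. For an input of length $N$, the formula $\psi$ has $O(N^{10})$ distinct subformulas. If the nesting depth of $\mathsf U,\mathsf W,\mathsf F,\mathsf G$ is bounded, $O(N^2)$ suffice.
- We derive the same form, without a size bound, for every prefix-independent $\omega$-regular language.

We then examine the limits of the normal form. In particular, it is specific to fairness. In positive normal form, $\bigvee_{i\le k}\mathsf{FG}a_i$ can be written with one $\mathsf G$, whereas $\bigvee_{i\le k}\mathsf Ga_i$ needs at least $\log_2k$ distinct $\mathsf G$- or $\mathsf W$-subformulas.

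*Related Work.* The closest results are (1) and the normal form of Müller and Sickert [11] for fairness with $\mathsf F,\mathsf G,\mathsf X$. For full LTL, Chang, Manna and Pnueli [4] showed that one alternation between $\mathsf U$ and $\mathsf W$ suffices. Esparza, Křetínský and Sickert [6] and Esparza, Rubio and Sickert [7] obtain exponential decompositions by guessing which subformulas hold infinitely often and which hold eventually always. Each guess is checked by formulas $\mathsf{GF}(\text{co-safety})$ and $\mathsf{FG}(\text{safety})$. The recent translation to LTLf+ of Weinhuber et al. [16] starts from this decomposition. These normal forms do not bound the number of $\mathsf G$- and $\mathsf W$-operators. For fairness we reduce that number to one.

Angluin and Fisman [1] characterize the prefix-independent $\omega$-regular languages as the languages $\Sigma^*(R_1^\omega+\dots+R_k^\omega)$ with regular $R_i$, and note that $k=1$ is not enough. Our characterization needs only one regular language. Related Boolean decompositions of cyclic languages appear in [2], [3].

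Several of our tools are adapted from earlier work. The approximations $\varphi^\pm$ express the informative prefixes of Kupferman and Vardi [9]; see also [5]. Exchanging $\mathsf U$ and $\mathsf W$ under a recurrence assumption is the basic step of [6], [7]. Identifying the correct case as the one of maximum weight follows Gottlob [8], and our balancing argument follows Spira [14]. The proof of Theorem 5 uses chains in the manner of Wagner [15].

*Organization of the paper.* Section II fixes notation. Section III constructs the normal form, Section IV states its limits, and Section V concludes. The proofs of Lemma 6 and Theorems 3–5 are in the appendix.

## II. Preliminaries

Formulas over a finite set $AP$ of atomic propositions are given by

$$\varphi::=\mathbf 0\mid\mathbf 1\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf W\,\varphi .$$

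They have the usual semantics on words $\rho\in(2^{AP})^\omega$, where $\mathsf W$ is weak until. We put $\mathsf F\varphi=\mathbf 1\,\mathsf U\,\varphi$ and $\mathsf G\varphi=\varphi\,\mathsf W\,\mathbf 0$, and write $\equiv$ for equivalence. The suffix of $\rho$ from position $i$ is $\rho|_i$, and $\varphi$ *holds at* $i$ if $\rho|_i\models\varphi$.

A formula is in *positive normal form* if only atomic propositions are negated. The fragment $\mathsf{LTL(U,X)}$ consists of such formulas without $\mathsf W$, and $\mathsf{LTL(W,X)}$ of those without $\mathsf U$. Up to equivalence, negation exchanges the two fragments. If $\psi\in\mathsf{LTL(U,X)}$ holds on $\rho$, then $\rho$ has a *good prefix*: a finite prefix all of whose extensions satisfy $\psi$ [9].

The *length* $|\varphi|$ is the number of nodes in the syntax tree. The *size* $\|\varphi\|$ is the number of distinct subformulas, which is the parameter that governs the standard translations to automata. The formulas we construct are stored as directed acyclic graphs, and the *cost* of a construction is the number of nodes it creates.

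**Definition 1 ([13]).** A formula $\varphi$ is a *fairness* if its set of models is *prefix-independent*, that is, $\rho\models\varphi$ iff $\rho|_i\models\varphi$ for all $\rho$ and $i$.

Thus $\varphi$ is a fairness iff $\varphi\equiv\mathsf{FG}\varphi$, and the negation of a fairness is a fairness.

We say that $\varphi$ *recurs* on $\rho$ if $\rho\models\mathsf{GF}\varphi$. We write $\varphi\sim_\rho\psi$ if the two formulas agree at almost all (all but finitely many) positions of $\rho$, and $\varphi\sim\psi$ if this holds for every $\rho$. Since all modalities look forward, both relations are congruences.

The *stop* of $\alpha\,\mathsf U\,\beta$ and of $\alpha\,\mathsf W\,\beta$ is the formula $\neg\alpha\vee\beta$. Directly from the semantics,

$$\begin{array}{ll}\alpha\,\mathsf U\,\beta\sim_\rho\alpha\,\mathsf W\,\beta&\text{if the stop recurs on }\rho,\\[2pt] \alpha\,\mathsf U\,\beta\sim_\rho\mathbf 0\ \text{ and }\ \alpha\,\mathsf W\,\beta\sim_\rho\mathbf 1&\text{otherwise.}\end{array}\tag{3}$$

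## III. Normalizing Fairness

Our main result is the following.

**Theorem 1.** *For every LTL formula $\varphi$ one can compute, in time polynomial in $|\varphi|$, a formula $\psi\in\mathsf{LTL(U,X)}$ over the same propositions such that*
$$\mathsf{FG}\varphi\equiv\mathsf{FG}\psi\qquad\text{and}\qquad\|\psi\|=O(|\varphi|^{10}).$$
*Moreover, the following are equivalent:*

1. *$\varphi$ is a fairness;*
2. *$\varphi\equiv\mathsf{FG}\psi$ for some $\psi\in\mathsf{LTL(U,X)}$;*
3. *$\varphi\equiv\mathsf{GF}\psi'$ for some $\psi'\in\mathsf{LTL(W,X)}$.*

The idea is visible in (2). Waiting for the next occurrence of a formula $e$ may take forever. If the wait starts at an occurrence of $e$, however, it fails at most once in the whole word, and $\mathsf{FG}$ ignores that failure. So from an occurrence of $e$ we may behave as if $e$ were known to recur. We use this to build formulas whose occurrences carry more and more knowledge about the limit behaviour of the word.

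### A. Events

For each $\varphi$ we define $\varphi^+,\varphi^-\in\mathsf{LTL(U,X)}$, which say that $\varphi$ is confirmed, respectively refuted, in finite time.

| $\varphi$ | $\varphi^+$ | $\varphi^-$ |
|---|---|---|
| $\mathbf 1$ | $\mathbf 1$ | $\mathbf 0$ |
| $\mathbf 0$ | $\mathbf 0$ | $\mathbf 1$ |
| $a$ | $a$ | $\neg a$ |
| $\neg\alpha$ | $\alpha^-$ | $\alpha^+$ |
| $\alpha\wedge\beta$ | $\alpha^+\wedge\beta^+$ | $\alpha^-\vee\beta^-$ |
| $\alpha\vee\beta$ | $\alpha^+\vee\beta^+$ | $\alpha^-\wedge\beta^-$ |
| $\mathsf X\alpha$ | $\mathsf X\alpha^+$ | $\mathsf X\alpha^-$ |
| $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf W\,\beta$ | $\alpha^+\,\mathsf U\,\beta^+$ | $\beta^-\,\mathsf U\,(\alpha^-\wedge\beta^-)$ |

By induction, $\varphi^+$ implies $\varphi$ and $\varphi^-$ implies $\neg\varphi$. Both have size $O(\|\varphi\|)$.

**Definition 2 (Event).** A formula $\varphi$ is *decided on* $\rho$ if $\rho\models\mathsf{FG}(\varphi^+\vee\varphi^-)$. An *event* is a formula that is decided on every word.

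An event $e$ therefore satisfies $e\sim e^+$ and $\neg e\sim e^-$.

**Lemma 1.** *Fix a word $\rho$.*

1. *The formulas decided on $\rho$ include the constants and atomic propositions, and are closed under $\neg,\wedge,\vee,\mathsf X$.*
2. *If $\alpha,\beta$ are decided on $\rho$ and $\neg\alpha\vee\beta$ recurs, then $\alpha\,\mathsf U\,\beta$ is decided on $\rho$.*
3. *If $\alpha$ is decided on $\rho$ and does not recur, then $\alpha\wedge\beta$ is decided on $\rho$ for every $\beta$.*

*Proof.* Item 1 follows from the table.

For item 2, take any position $i$ from which $\alpha^+\vee\alpha^-$ and $\beta^+\vee\beta^-$ hold forever. Let $j\ge i$ be the first position where $\neg\alpha\vee\beta$ holds. Then $\alpha^+\wedge\beta^-$ holds at $i,\dots,j-1$. At $j$, either $\beta^+$ or $\alpha^-\wedge\beta^-$ holds. Hence $(\alpha\,\mathsf U\,\beta)^+$ or $(\alpha\,\mathsf U\,\beta)^-$ holds at $i$.

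For item 3, $\alpha^-$ holds at almost all positions, and so does $(\alpha\wedge\beta)^-$. ∎

The next operator merges two recurrence conditions into one:

$$e\sqcap f:=e\wedge\mathsf X(\neg e\,\mathsf U\,f).$$

It is important that $f$ need not be an event.

**Lemma 2.** *Let $e$ be an event, and let $f$ be decided on every word on which $e$ recurs. Then $e\sqcap f$ is an event, and it recurs exactly when both $e$ and $f$ recur.*

*Proof.* If $e$ does not recur on $\rho$, then $e\sqcap f$ is decided on $\rho$ by Lemma 1(3). If $e$ recurs, then so does the stop of $\neg e\,\mathsf U\,f$, and Lemma 1(1,2) applies.

Clearly $e$ and $f$ recur if $e\sqcap f$ does. Conversely, suppose both recur. For every sufficiently late position $j$ satisfying $f$, the last position $i<j$ satisfying $e$ also satisfies $e\sqcap f$. These positions $i$ tend to infinity with $j$. ∎

**Example 1.** The event $e=\neg a\sqcap\neg b$ recurs iff $\mathsf{FG}a\vee\mathsf{FG}b$ fails. Hence $\mathsf{FG}a\vee\mathsf{FG}b\equiv\mathsf{FG}e^-$, which is (2).

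### B. Fairness in LTL

A general formula is not an event. We therefore classify words by the events that recur on them, and use a different version of the formula in each class.

**Definition 3 (Scale).** A *scale of height* $h$ is a sequence $e_0,\dots,e_h$ of events such that at least one of them recurs on each word. The *level* $\ell(\rho)$ is the largest $k$ such that $e_k$ recurs on $\rho$. The scale *resolves* $\varphi$ if it comes with formulas $\varphi_0,\dots,\varphi_h$, the *versions* of $\varphi$, such that for all $\rho$ and $k$:

- (R1) if $e_k$ recurs on $\rho$, then $\varphi_k$ is decided on $\rho$;
- (R2) $\varphi\sim_\rho\varphi_{\ell(\rho)}$.

Every scale resolves the constants and atomic propositions. If it resolves $\varphi$, then it resolves every $\varphi'\sim\varphi$ with the same versions.

**Lemma 3.** *Let $e_0,\dots,e_h$ resolve $\varphi$. Put $p_k=e_k\sqcap\neg\varphi_k$ and $q_k=e_{k+1}\vee\dots\vee e_h$, with $q_h=\mathbf 0$. Then all $p_k,q_k$ are events, and*

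$$\mathsf{FG}\varphi\;\equiv\;\bigwedge_{k=0}^h(\mathsf{GF}p_k\to\mathsf{GF}q_k)\;\equiv\;\mathsf{FG}\bigwedge_{k=0}^h\big(p_k^-\vee\mathsf Fq_k^+\big).$$

*Proof.* They are events by (R1) and Lemmas 1 and 2. Consider a word of level $\ell$. For $k<\ell$ the $k$-th implication has a true conclusion, and for $k>\ell$ it has a false premise. For $k=\ell$ its conclusion is false, and by Lemma 2 and (R2) its premise says that $\neg\varphi$ recurs. This proves the first equivalence.

The second follows from $\mathsf{GF}p\to\mathsf{GF}q\equiv\mathsf{FG}(\neg p\vee\mathsf Fq)$, from $\neg p_k\sim p_k^-$ and $q_k\sim q_k^+$, and from the distributivity of $\mathsf{FG}$ over $\wedge$. ∎

The last formula has the shape required by Theorem 1, and its size is linear in the joint size of the scale and the versions. It remains to construct scales.

**Lemma 4.** *Let a scale of height $h$ resolve all formulas of a set $\Phi$, and let $\alpha,\beta\in\Phi$. At cost $O(h+1)$ we obtain a scale that resolves $\Phi\cup\{\gamma\}$ in each of the following cases.*

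1. *$\gamma$ is $\neg\alpha$, $\alpha\wedge\beta$, $\alpha\vee\beta$ or $\mathsf X\alpha$. The height stays $h$.*
2. *$\gamma=\alpha\,\mathsf U\,\beta$ and its stop recurs on every word. The height stays $h$.*
3. *$\gamma$ is $\alpha\,\mathsf U\,\beta$ or $\alpha\,\mathsf W\,\beta$. The height becomes $2h+1$.*

*Proof.* In case 1, keep the scale and apply the operator to the versions.

For the other cases put $f_k=e_k\sqcap(\neg\alpha_k\vee\beta_k)$. By (R1) and Lemma 2 this is an event. Whenever it recurs, $e_k$ recurs and $\alpha_k\,\mathsf U\,\beta_k$ is decided, by Lemma 1(2). By (R2), on a word of level $\ell$ the event $f_\ell$ recurs iff $\neg\alpha\vee\beta$ does.

In case 2, take the scale $f_0,\dots,f_h$. Every word keeps its level, so the old versions remain valid. Put $\gamma_k=\alpha_k\,\mathsf U\,\beta_k$.

In case 3, take the scale $e_0,f_0,e_1,f_1,\dots,e_h,f_h$. A word of old level $\ell$ has new level $2\ell+1$ if the stop recurs, and $2\ell$ otherwise. For the formulas in $\Phi$, use the old $k$-th version at both $2k$ and $2k+1$. Put $\gamma_{2k+1}=\alpha_k\,\mathsf U\,\beta_k$, and let $\gamma_{2k}$ be $\mathbf 0$ for $\mathsf U$ and $\mathbf 1$ for $\mathsf W$. Condition (R1) was checked above, and (R2) is (3). ∎

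Start from the scale $e_0=\mathbf 1$ and treat the distinct subformulas of $\varphi$ bottom-up, using cases 1 and 3. Each step at most doubles $h+1$. Lemma 3 then gives the normal form with an exponential bound.

**Corollary 1.** *For every $\varphi$ there is $\psi\in\mathsf{LTL(U,X)}$ of size $O(2^{\|\varphi\|}\|\varphi\|)$ with $\mathsf{FG}\varphi\equiv\mathsf{FG}\psi$.*

### C. A Polynomial Translation

To do better, we first show that two scales can be combined so that their heights add. It suffices to record the sum of the two levels, because the summands can be read off the word.

**Lemma 5.** *Let scales of heights $h$ and $h'$ resolve the sets $\Phi$ and $\Phi'$. Then a scale of height $h+h'$ resolves $\Phi\cup\Phi'$, at cost $O\big((h+1)(h'+1)(|\Phi|+|\Phi'|+1)\big)$.*

*Proof.* Let the scales be $(e_k)$ and $(e'_l)$. Define

$$c_{k,l}=e_k\sqcap e'_l,\qquad f_m=\bigvee_{k+l=m}c_{k,l},\qquad r_{k,l}=\neg f_{k+l}\,\mathsf U\,c_{k,l}.$$

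The $c_{k,l}$ and $f_m$ are events. By Lemma 2, $f_0,\dots,f_{h+h'}$ is a scale in which a word of old levels $\ell,\ell'$ has level $\ell+\ell'$. As the $m$-th version of $\varphi\in\Phi$ take

$$\bigvee_{k+l=m}(r_{k,l}\wedge\varphi_k),$$

and treat $\Phi'$ symmetrically.

For (R1), suppose $f_m$ recurs on $\rho$, and let $k+l=m$. By Lemma 1(2), $r_{k,l}$ is decided. If $c_{k,l}$ recurs, then $e_k$ recurs and $\varphi_k$ is decided. Otherwise $r_{k,l}$ does not recur, and Lemma 1(3) applies. In both cases $r_{k,l}\wedge\varphi_k$ is decided.

For (R2), let $m=\ell+\ell'$. If $c_{k,l}$ recurs, then $k\le\ell$ and $l\le\ell'$. So $c_{\ell,\ell'}$ is the only recurring disjunct of $f_m$. Hence $r_{\ell,\ell'}\sim_\rho\mathbf 1$, and $r_{k,l}\sim_\rho\mathbf 0$ for the other pairs with sum $m$. The new version thus agrees with $\varphi_\ell$, and so with $\varphi$, at almost all positions. ∎

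**Example 2.** The scale $(\mathbf 1,a)$ resolves $\mathsf Fa$ with versions $\mathbf 0,\mathbf 1$, and likewise for $b$. After simplification, their sum is $(\mathbf 1,\ a\vee b,\ a\sqcap b)$, and the versions of $\mathsf Fa$ are $\mathbf 0$, $\neg(a\vee b)\,\mathsf U\,a$ and $\mathbf 1$. At level 1 exactly one of $a,b$ recurs, and we learn which by waiting for the next of them.

**Corollary 2.** *If $\mathsf U$ and $\mathsf W$ are nested to depth at most $d$ in $\varphi$, then there is $\psi\in\mathsf{LTL(U,X)}$ of size $O(4^d|\varphi|^2)$ with $\mathsf{FG}\varphi\equiv\mathsf{FG}\psi$.*

*Proof.* Build one scale for each node of the syntax tree. At a binary node, apply Lemma 5 to the two operands and then Lemma 4. By induction, a subformula of depth $d'$ with $n$ occurrences of $\mathsf U$ and $\mathsf W$ gets height at most $2^{d'}n$. So a binary node with operands $\alpha,\beta$ costs $O(4^d|\alpha||\beta|)$, and any other node costs $O(2^d|\varphi|)$. The products $|\alpha||\beta|$ sum to at most $|\varphi|^2$, since two nodes have only one lowest common ancestor. Finally apply Lemma 3. ∎

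This bound is quadratic for all the benchmark patterns of [10]. For unbounded depth we need one more idea. The *weight* of a formula is the number of occurrences of $\mathsf U$ and $\mathsf W$ in its syntax tree.

**Lemma 6.** *A formula of length $N$ and weight $n\ge1$ is resolved by a scale of height at most $12n^4$, which can be built in polynomial time at cost $O(N^2n^8)$.*

The reason is as follows. Along a path of the syntax tree, each until has an operand off the path. Either that operand alone makes the stop recur, or the until is eventually constant. So Lemma 4(2) handles the path up to the lowest until of the second kind, and one application of Lemma 4(3) finds the constant. A whole path therefore costs only one doubling of the height. The details are in Appendix A.

*Proof of Theorem 1.* A formula of weight 0 is resolved by the scale $(\mathbf 1)$. Otherwise use Lemma 6. In both cases Lemma 3 yields $\psi$.

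If $\varphi$ is a fairness, then $\varphi\equiv\mathsf{FG}\varphi$, which gives item 2. Applying this to $\neg\varphi$ and negating gives item 3. Conversely, every formula that begins with $\mathsf{FG}$ or $\mathsf{GF}$ is a fairness. ∎

### D. General $\omega$-Regular Fairness

Let $\Sigma$ be a finite alphabet. For $O\subseteq\Sigma^\omega$, write $\mathsf{FG}\,O$ for the set of words $\rho$ with $\rho|_i\in O$ for almost all $i$.

**Theorem 2.** *A language $L\subseteq\Sigma^\omega$ is $\omega$-regular and prefix-independent iff $L=\mathsf{FG}(R\Sigma^\omega)$ for some regular $R\subseteq\Sigma^*$.*

Besides Büchi's theorem that $\omega$-regular languages are those definable in monadic second-order logic, we use three standard facts [12].

- (S1) For $\omega$-regular $L$ there is a morphism $\eta$ from $\Sigma^+$ onto a finite semigroup $S$ such that membership of $u_0u_1\cdots$ in $L$ depends only on the sequence $(\eta(u_i))_i$.
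- (S2) Every infinite word has a factorization $u_0u_1\cdots$ in which $u_1,u_2,\dots$ all have the same idempotent image.
- (S3) If idempotents $g,g'\in S$ satisfy $g\in Sg'S$ and $g'\in SgS$, then $g=xy$ and $g'=yx$ for some $x,y\in S$.

*Proof.* The language $\mathsf{FG}(R\Sigma^\omega)$ is prefix-independent, and it is $\omega$-regular by Büchi's theorem. For the converse, take $\eta$ as in (S1). Let $\mathrm{Rec}(\rho)$ be the set of $s\in S$ such that infinitely many positions of $\rho$ start a factor with image $s$.

*Step 1: membership in $L$ depends only on $\mathrm{Rec}$.* This step is a standard argument. Let $\mathrm{Rec}(\rho)=\mathrm{Rec}(\rho')$, and let $g,g'$ be idempotents given by (S2) for $\rho,\rho'$. Then $g'\in\mathrm{Rec}(\rho)$, so a factor with image $g'$ lies strictly inside some block $u_1\cdots u_k$ of $\rho$. Thus $g\in Sg'S$, and symmetrically $g'\in SgS$. By (S3) there are words $u,v$ with $\eta(uv)=g$ and $\eta(vu)=g'$. By (S1) and prefix-independence,

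$$\rho\in L\iff(uv)^\omega\in L\iff(vu)^\omega\in L\iff\rho'\in L.$$

*Step 2: minimal factors behave like events.* Let $M_s$ be the regular set of words with image $s$ that have no proper factor with image $s$. Put $P_s=M_s\Sigma^\omega$. Then $s\in\mathrm{Rec}(\rho)$ iff $\rho|_i\in P_s$ for infinitely many $i$.

Let $Q_s$ consist of the infinite words having a prefix $u$ such that $u$ has no prefix in $M_s$ and is not a prefix of a word of $M_s$. The sets $P_s$ and $Q_s$ are disjoint, open and $\omega$-regular. We claim that $\rho|_i\in P_s\cup Q_s$ for almost all $i$.

If $i$ is an exception, every factor starting at $i$ is a prefix of a word of $M_s$. Suppose there are more exceptions than states in a deterministic automaton for $M_s$. Then there are exceptions $i<j$ and a later position $t$ such that the factors $\rho[i..t]$ and $\rho[j..t]$ lead to the same state. Choose $y$ with $\rho[i..t]\,y\in M_s$. Its proper factor $\rho[j..t]\,y$ is then in $M_s$ too, a contradiction.

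*Step 3: substitution.* Take propositions $a_s$ for $s\in S$, and let $\hat\rho$ be the word in which $a_s$ holds at $i$ iff $\rho|_i\in P_s$. By Steps 1 and 2, $\rho\in L$ iff $\hat\rho$ satisfies a fixed Boolean combination of the formulas $\mathsf{GF}a_s$. By Theorem 1 this combination is equivalent to some $\mathsf{FG}\psi$ with $\psi\in\mathsf{LTL(U,X)}$.

Interpret $\psi$ over $\Sigma^\omega$, reading the literal $a_s$ as $P_s$ and the literal $\neg a_s$ as $Q_s$. The resulting set $O$ is open and $\omega$-regular, because $\wedge,\vee,\mathsf X,\mathsf U$ preserve both properties. By Step 2, $\rho|_i\in O$ iff $\hat\rho|_i\models\psi$ for all large $i$. Hence $L=\mathsf{FG}\,O$. Finally $O=R\Sigma^\omega$ for $R=\{u\mid u\Sigma^\omega\subseteq O\}$, and $R$ is regular because $O$ has finitely many residuals. ∎

**Example 3.** Regularity cannot be dropped. Let $L\subseteq\{a,b\}^\omega$ consist of the words that avoid the factor $a^k$ for some $k$. It is prefix-independent, and it is a countable union of nowhere dense closed sets. Suppose $L=\mathsf{FG}\,O$ for an open set $O$. Then $O$ contains every word $(ub)^\omega$, so it is dense. Hence $L$ contains the intersection of the dense open sets $\Sigma^iO$, contradicting Baire's theorem.

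## IV. Limits of the Normal Form

The left side of (2) uses only $\mathsf F$ and $\mathsf G$, while the right side uses both $\mathsf X$ and a proper until. This is unavoidable.

**Theorem 3.** *Let $\psi\in\mathsf{LTL(U,X)}$ satisfy $\mathsf{FG}\psi\equiv\mathsf{FG}a\vee\mathsf{FG}b$. Then $\psi$ contains $\mathsf X$, and it contains an until whose left operand is not $\mathbf 1$.*

Without fairness, no fixed number of weak operators suffices, even for safety properties and with arbitrary nesting. Recall that $\mathsf G$ is a special case of $\mathsf W$.

**Theorem 4.** *Every formula in positive normal form that is equivalent to $\bigvee_{i=1}^k\mathsf Ga_i$ has at least $\log_2k$ distinct $\mathsf W$-subformulas.*

Finally, the length of the input in Theorem 1 cannot be replaced by its size.

**Theorem 5.** *There are fair formulas $\varphi_n$ of size $O(n)$, with modalities $\mathsf F$ and $\mathsf G$ only, such that every $\psi\in\mathsf{LTL(U,X)}$ with $\mathsf{FG}\psi\equiv\varphi_n$ has at least $2^{n-1}$ distinct $\mathsf U$-subformulas.*

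Together with Corollary 1, this shows that the worst-case size of $\psi$ is $2^{\Theta(\|\varphi\|)}$.

## V. Conclusion

Every fairness in LTL, and every $\omega$-regular one, can be read in the same way: each position starts the same test, whose success is observable in finite time, and almost all tests must succeed. In particular, the conjunct $\mathsf{FG}\varphi_{i1}$ of the fair normal form is as expressive as the whole normal form.

Our results concern expressiveness and size, and we make no claim about the running time of model checkers. We have not optimized the exponent in Theorem 1. We also do not know whether $\psi$ can be chosen with polynomial length as well as polynomial size.

## Appendix

### A. Proof of Lemma 6

Put $H(n)=12n^4$. We use induction on the weight. A formula of weight 0 is resolved at height $H(0)=0$ and at linear cost. Let $\varphi$ have length $N$ and weight $n\ge1$.

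**Splitting the formula.** Choose a node $\chi$ of weight greater than $n/2$ whose children all have weight at most $n/2$. It is a binary node. Call its operands $\alpha,\beta$, with weights $n_\alpha,n_\beta$. Write $\varphi=C[\chi]$, where the context $C$ has one hole and weight $n_C<n/2$.

Let $\chi=v_0,v_1,\dots,v_m=\varphi$ be the path to the root, and write $v_j=C_j[\chi]$. If $j\ge1$ and $v_j$ is binary, let $s_j$ be its operand off the path. Let $T$ be the set of $j\ge1$ such that $v_j$ is a $\mathsf U$- or $\mathsf W$-node. For $j\in T$ put

$$\sigma_j=\begin{cases}\neg s_j&\text{if $s_j$ is the left operand,}\\ s_j&\text{if $s_j$ is the right operand,}\end{cases}\qquad g_j=\mathsf F\sigma_j,\qquad o_j=\neg g_j\wedge\bigwedge_{i\in T,\,i<j}g_i.$$

Note that $g_j\sim_\rho\mathbf 1$ if $\sigma_j$ recurs on $\rho$, and $g_j\sim_\rho\mathbf 0$ otherwise.

Next define formulas $t_0,\dots,t_m$, starting with $t_0=\chi$. For $j\ge1$, replace the operand $v_{j-1}$ of $v_j$ by $t_{j-1}$. If $j\notin T$, the result is $t_j$. If $j\in T$, let $\lambda_j$ and $\mu_j$ be the left and right operands of the result, and put

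$$t_j=(g_j\wedge\lambda_j)\,\mathsf U\,\mu_j,\qquad\tau_j=\neg\lambda_j\vee\mu_j.$$

These formulas have two properties.

- (P1) For $j\in T$, the stop of $t_j$ recurs on every word. Indeed, it is implied by $\neg\mathsf F\sigma_j\vee\sigma_j$.
- (P2) If $\sigma_i$ recurs on $\rho$ for all $i\in T$ with $i\le j$, then $t_j\sim_\rho v_j$. This follows by induction on $j$ from (3), because $\sigma_i$ implies the stop of $v_i$ and $g_i\sim_\rho\mathbf 1$.

Finally put

$$z=\mathsf F\bigvee_{j\in T}(o_j\wedge\tau_j).$$

**A case distinction for $\varphi$.** Suppose some $\sigma_j$ does not recur on $\rho$, and take the least such $j\in T$. Then $o_j\sim_\rho\mathbf 1$, and $o_i\sim_\rho\mathbf 0$ for all other $i\in T$. So $z\sim_\rho\mathbf 1$ if $\tau_j$ recurs, and $z\sim_\rho\mathbf 0$ otherwise. By (P2) for $j-1$, the formula $\tau_j$ agrees with the stop of $v_j$ at almost all positions.

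Moreover $s_j$ is eventually true if it is the left operand, and eventually false if it is the right one. Hence $v_j$ is eventually constant, with the following value.

| $v_j$ up to $\sim_\rho$ | if $z\sim_\rho\mathbf 1$ | if $z\sim_\rho\mathbf 0$ |
|---|---|---|
| $\mathbf 1\,\mathsf U\,v_{j-1}$ | $\mathbf 1$ | $\mathbf 0$ |
| $\mathbf 1\,\mathsf W\,v_{j-1}$ | $\mathbf 1$ | $\mathbf 1$ |
| $v_{j-1}\,\mathsf U\,\mathbf 0$ | $\mathbf 0$ | $\mathbf 0$ |
| $v_{j-1}\,\mathsf W\,\mathbf 0$ | $\mathbf 0$ | $\mathbf 1$ |

The row is determined by the syntax of $v_j$. Let $x_j,y_j$ be its two entries, both complemented if an odd number of $v_1,\dots,v_j$ are negation nodes.

Suppose that this number is even and that $v_j\sim_\rho c$ for a constant $c$. Then $C_j$ is monotone in its hole: $C_j[\mathbf 0]$ implies $v_j$, and $v_j$ implies $C_j[\mathbf 1]$. For either value of $c$ it follows that $C_j[c]\sim_\rho c\sim_\rho v_j$, and so $\varphi\sim_\rho C[c]$. If the number is odd, $C_j$ is antitone, and the same argument applies with the complement of $c$ in the hole.

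If instead all $\sigma_j$ recur, then $\varphi\sim_\rho t_m$ by (P2). Altogether,

$$\varphi\;\sim\;\Big(t_m\wedge\bigwedge_{j\in T}g_j\Big)\vee\bigvee_{j\in T}\Big(o_j\wedge\big((z\wedge C[x_j])\vee(\neg z\wedge C[y_j])\big)\Big).\tag{4}$$

**Building the scale.**

1. Recursively resolve $\alpha$, $\beta$, $C[\mathbf 0]$, $C[\mathbf 1]$ and each $s_j$. All have weight at most $n/2$.
2. Resolve $\chi$ by Lemmas 5 and 4. The height is at most $2H(n_\alpha)+2H(n_\beta)+1$.
3. For each $j\in T$, extend the scale of $s_j$ by Lemma 4 so that it also resolves $g_j$.
4. Add up the scales of $\chi$, $C[\mathbf 0]$, $C[\mathbf 1]$ and all $s_j$ by Lemma 5.
5. Resolve all $t_j,\tau_j,o_j$ by Lemma 4(1,2). By (P1), the height does not change.
6. Resolve $z$, using Lemma 4(3) once. Then resolve $\varphi$ by (4) and Lemma 4(1).

**Height.** Let $n_j$ be the weight of $s_j$. After step 3, the scale of $s_j$ has height at most $2H(n_j)+1\le2H(n_j+1)$ if $j\in T$, and at most $H(n_j)$ otherwise. The numbers $n_j+1$ for $j\in T$ and $n_j$ for $j\notin T$ sum to $n_C$. Since $H$ is superadditive, these heights sum to at most $2H(n_C)$. The final height is therefore at most

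$$2\big(2H(n_\alpha)+2H(n_\beta)+1+4H(n_C)\big)+1.$$

We have $n_\alpha,n_\beta,n_C\le n/2$ and $n_\alpha+n_\beta+n_C\le n$. So this is at most

$$12(n/2)^3(4n_\alpha+4n_\beta+8n_C)+3\le9n^4+3\le H(n).$$

**Cost.** Steps 2–6 make $O(N)$ applications of Lemmas 4 and 5. Each involves heights at most $H(n)$ and $O(N)$ resolved formulas, since we keep only those named in the steps and their intermediate Boolean combinations. Including the recursive calls of weight 0, this costs at most $KN^2n^8$ for an absolute constant $K$.

The formulas $\alpha,\beta,s_j$ are disjoint subtrees of $\varphi$, and $C[\mathbf 0],C[\mathbf 1]$ have length at most $N$. So the squared lengths of all recursive arguments sum to at most $3N^2$. By induction the total cost is at most $2KN^2n^8$, because

$$KN^2n^8+2K\cdot3N^2(n/2)^8\le2KN^2n^8.$$

All steps are syntactic, and they take time polynomial in $N$ and in the number of nodes created. ∎

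### B. Proof of Theorem 3

Let $x=\{a\}$, $y=\{b\}$ and $z=\{a,b\}$. On a periodic word, $\mathsf{FG}\psi$ and $\mathsf G\psi$ agree.

Suppose $\psi$ has no $\mathsf X$. By induction, every subformula that holds on $x^\omega$ holds on every word starting with $x$. For the until case, note that $x^\omega\models\alpha\,\mathsf U\,\beta$ implies $x^\omega\models\beta$. The same is true for $y$. Since $\psi$ holds on $x^\omega$ and on $y^\omega$, we get $(xy)^\omega\models\mathsf G\psi$, a contradiction.

Now suppose the only modalities of $\psi$ are $\mathsf F$ and $\mathsf X$, with $\mathsf X$ nested to depth at most $D$. Put

$$\rho_x=(xz^D)^\omega,\qquad\rho_y=(yz^D)^\omega,\qquad\rho=(xz^Dyz^D)^\omega.$$

The factors of $\rho$ of length at most $D+1$ are exactly those of $\rho_x$ and $\rho_y$.

Let $\theta$ be a subformula of $\mathsf X$-depth $d$ that holds on a suffix $\xi$ of $\rho_x$ or $\rho_y$. We claim that $\theta$ holds on every suffix $\xi'$ of $\rho$ sharing its first $d+1$ letters with $\xi$. This follows by induction, where only $\theta=\mathsf F\theta'$ needs an argument. In that case $\theta'$ holds on some suffix of $\xi$. The first $d+1$ letters of that suffix occur in $\xi'$, and $\theta'$ holds there by the induction hypothesis.

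Both $\rho_x$ and $\rho_y$ satisfy $\mathsf G\psi$, so $\rho$ does too. But $\rho$ satisfies neither $\mathsf{FG}a$ nor $\mathsf{FG}b$. ∎

### C. Proof of Theorem 4

Call a word of $A^\omega$ *rich over* $A$ if every word of $A^*$ occurs in it infinitely often. Suppose $\varphi\equiv\bigvee_i\mathsf Ga_i$ is in positive normal form and has fewer than $\log_2k$ distinct $\mathsf W$-subformulas.

For $1\le i\le k$, let $x_i=\{a_i,\dots,a_k\}$ and let $\rho_i$ be rich over $\{x_1,\dots,x_i\}$. Let $Y_i$ be the set of subformulas $\alpha\,\mathsf W\,\beta$ with $\rho_i\models\mathsf{FG}\alpha$. After dropping a prefix, we may assume $\rho_i\models\mathsf G\alpha$ for all of these. By the pigeonhole principle, $Y_i=Y_j=Y$ for some $i<j$.

For a subformula $\theta$, obtain $\theta^Y\in\mathsf{LTL(U,X)}$ by replacing the members of $Y$ by $\mathbf 1$ and turning every other $\mathsf W$ into $\mathsf U$. By induction, $\theta$ and $\theta^Y$ agree at all positions of $\rho_i$ and of $\rho_j$.

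Choose a prefix of $\rho_i$ that is good for every $\theta^Y$ true on $\rho_i$. By richness, some suffix $\xi$ of $\rho_j$ begins with this prefix. So every subformula true on $\rho_i$ is true on $\xi$.

Now prepend the letter $\{a_i\}$ to both words. Every subformula true on $\{a_i\}\rho_i$ is true on $\{a_i\}\xi$. This follows by induction, using positivity and the law $\gamma\equiv\beta\vee(\alpha\wedge\mathsf X\gamma)$ for $\gamma=\alpha\,\mathsf U\,\beta$ and $\gamma=\alpha\,\mathsf W\,\beta$.

The word $\{a_i\}\rho_i$ satisfies $\mathsf Ga_i$, so $\{a_i\}\xi\models\varphi$. But the first letter of $\{a_i\}\xi$ excludes $\mathsf Ga_l$ for $l\ne i$, and the letter $x_j$ excludes $\mathsf Ga_i$. This is a contradiction. ∎

### D. Proof of Theorem 5

Read a letter over $\{a_1,\dots,a_n\}$ as a binary number with $a_1$ as its most significant bit. Put

$$\theta_0=\mathbf 1,\qquad\theta_j=\theta_{j-1}\wedge\big(a_j\vee\neg\mathsf{GF}(\theta_{j-1}\wedge a_j)\big),\qquad\varphi_n=\mathsf{GF}(\theta_{n-1}\wedge a_n).$$

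Then $\|\varphi_n\|=O(n)$. By induction on $j$, at almost all positions $\theta_j$ holds iff the current letter agrees in its first $j$ bits with the largest letter that occurs infinitely often. So $\varphi_n$ says that this largest letter is odd.

Let $\mathsf{FG}\psi\equiv\varphi_n$. For $0\le v<2^n$, let $\rho_v$ be rich over $\{0,\dots,v\}$, and let $Y_v$ be the set of $\mathsf U$-subformulas of $\psi$ that recur on $\rho_v$. Any formula of $\mathsf{LTL(U,X)}$ that recurs on $\rho_v$ also recurs on $\rho_{v+1}$, because one of its good prefixes occurs there infinitely often. In particular $Y_v\subseteq Y_{v+1}$.

Suppose $Y_v=Y_{v+1}$ for some even $v$. Obtain $\psi'\in\mathsf{LTL(W,X)}$ from $\psi$ by weakening the untils in $Y_v$ to $\mathsf W$ and replacing the other untils by $\mathbf 0$. If an until recurs, so does its stop. Hence, by (3) and induction, $\psi$ and $\psi'$ agree at almost all positions of both $\rho_v$ and $\rho_{v+1}$.

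Since $v$ is even, $\neg\psi'$ recurs on $\rho_v$. It is equivalent to a formula of $\mathsf{LTL(U,X)}$, so it also recurs on $\rho_{v+1}$. This contradicts $\rho_{v+1}\models\varphi_n$. Therefore the chain $(Y_v)$ grows at each of the $2^{n-1}$ even values of $v$. ∎
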